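# Multiple Matrix Gaussian Graphs without Separability: Six Subjects Suffice

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhu and Li (2018) showed that spatial graphs of degree $s$ can be recovered from $n$ Gaussian $p\times q$ matrices per group once the signal is of order $\sqrt{\log(p\vee q)/(nq)}$. Their theorem requires a Kronecker product covariance, control of two $\ell_\infty$ operator norms, and $nq\gtrsim s^2\log(p\vee q)$. We remove all three requirements. Under eigenvalue bounds alone, with otherwise arbitrary dependence across space and time, six subjects per group allow exact recovery in polynomial time at the minimax signal strength. No function of the pooled sample covariance matrix can achieve this. We prove that the threshold for such estimators has order $\sqrt{\log p/(nq)}+\min\{s/(nq),(nq)^{-1/3}\}$, and that with two subjects no estimator does better. Our estimator weights five independent covariance estimates by five operators that square to zero and sum to the identity.

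**Key Words:** Bias correction; Gaussian graphical model; Minimax lower bound; Nonseparable covariance; Sparsistency; Square-zero operator.

## 1 Introduction

A Gaussian graphical model represents conditional independence by the zeros of a precision matrix. Suppose each observation is a matrix, with $p$ rows for locations and $q$ columns for time points. It is customary to assume that its covariance is separable, that is, the Kronecker product of a spatial and a temporal factor (Zhou, 2014; Chen and Liu, 2019; Liu et al., 2024; Shin et al., 2025; Kim and Park, 2026). Under this assumption, Zhu and Li (2018) estimated $K$ spatial graphs by nonconvex penalized likelihood. Their main theorem gives exact recovery from $n$ subjects per group at signal strength $\sqrt{\log(p\vee q)/(nq)}$. Its constant grows with two $\ell_\infty$ operator norms, and it requires $nq\gtrsim s^2\log(p\vee q)$, where $s$ is the maximum degree.

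These conditions are restrictive in brain connectivity analysis, the application behind that work. Separability forces all regions to share one autocorrelation function. It generally fails for a vector autoregression, or after white measurement noise is added. The quadratic sample size condition excludes large hubs.

Either restriction can be relaxed by itself. Under separability, the error in the regression of one node on the others is independent of the entire design. Nonconvex regression theory then works with a sample size of order $s\log p$ (Zhang, 2010; Loh and Wainwright, 2017). Without separability, the sample covariance still concentrates entrywise. This yields precision matrix estimators whose guarantees depend on the degree or on $\ell_1$ norms (Chen et al., 2013; Shu and Nan, 2019).

The obstacle to relaxing both is that the regression error at one time is correlated with the regressors at other times. Least squares on $s$ regressors can then have a bias of order $s/(nq)$, as Mikusheva and Sølvsten (2025) observed in time series regression. We know of no earlier graph recovery result that overcomes this bias.

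In this article we remove the bias to all orders with a fixed number of subjects. Existing sample splitting corrections cancel a finite number of terms in an expansion of the error, and use more independent subsamples as that number grows (Newey and Robins, 2018; Koltchinskii and Li, 2023). We use five subsamples, and replace their scalar weights by operators $T_1,\dots,T_5$ with $\sum_aT_a=I$ and $T_a^2=0$. Every term in which a subsample occurs twice in succession then vanishes. We prove that all the remaining terms together are no larger than the sampling noise.

Our theory has three parts. The first concerns *separate* estimation. Theorem 1 recovers every graph at the minimax signal strength, with no separability, no $\ell_\infty$ operator norm condition and no additional sparsity assumption.

The second concerns *joint* estimation. Theorem 2 recovers the union of the graphs with a sample size linear in its degree. It also replaces the factor $K\log(p\vee q)$ in the squared signal condition of Zhu and Li by $K+\log p$.

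The third explains why a new estimator is needed. The estimator of Zhu and Li, the graphical lasso, CLIME and ordinary nodewise regression are all functions of the pooled sample covariance once their tuning parameters are fixed. Theorem 3 determines the best signal strength achievable by any such function. It can be polynomially worse than that of Theorem 1.

Several tools are borrowed. Pearcy and Topping (1967) proved that every bounded operator on an infinite-dimensional Hilbert space is a sum of five square-zero operators. Our bound on products of noise matrices is inspired by the intrinsic freeness principle of Bandeira et al. (2023), although we prove it directly. The algorithm is a form of iterative thresholding (Blumensath and Davies, 2009), with an enlarged support size as in Jain et al. (2014).

Sections 2 and 3 describe the model and the algorithm, Section 4 states the theorems, and Section 5 discusses their limits. The proofs are in the Appendix.

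## 2 Model

### 2.1 Estimating equation

For $k=1,\dots,K$, let $X_{k1},\dots,X_{kn_k}$ be i.i.d. Gaussian $p\times q$ matrices with unknown mean $M_k$, where $p\ge3$. The groups are independent. Define
$$
\Sigma_k=q^{-1}\mathbb E(X_{k1}-M_k)(X_{k1}-M_k)^\top,\qquad D_k=\mathrm{Diag}(\Sigma_k)^{1/2},
$$
$$
\Gamma_k=D_k^{-1}\Sigma_kD_k^{-1},\qquad \Omega_k=\Gamma_k^{-1}=(\omega_{kij}).
$$
The targets are the supports $A_k=\{(i,j):\omega_{kij}\neq0\}$, which include the diagonal, and their union $A^u$. For a stationary series, $A_k$ is the conditional independence graph at a single time point. For separable data, $\Gamma_k$ and $A_k$ are the correlation matrix and graph of Zhu and Li.

We write $\|\cdot\|$ for a Hilbert space norm or an operator norm, and $\|\cdot\|_\infty$ for the largest absolute entry. Our only further distributional assumption is the following.

**(A1)** For some $c_0\ge1$ and all $k$,
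$$
\lambda_{\min}(\Gamma_k)\ge c_0^{-1},\qquad \big\|\mathrm{cov}\{\mathrm{vec}(D_k^{-1}X_{k1})\}\big\|\le c_0 .
$$

The second bound implies $\|\Gamma_k\|\le c_0$. Assumption (A1) of Zhu and Li implies ours, with their constant cubed. Below, $c$ and $C$ denote positive constants that depend only on $c_0$ and may change from line to line.

Fix a group with $n\ge6$ and suppress $k$. Orthonormal contrasts of the observations give $n-1$ i.i.d. centered Gaussian matrices with the same covariance as $X_1$. Concatenate them horizontally into five independent blocks $Y_1,\dots,Y_5$ of size $p\times N$, discarding any remainder, where
$$
N=\lfloor (n-1)/5\rfloor\, q\in[nq/10,\;nq].
$$
Set
$$
\widehat\Sigma_a=Y_aY_a^\top/N,\qquad \widehat D=\mathrm{Diag}(\widehat\Sigma_1)^{1/2},\qquad \widehat\Gamma_a=\widehat D^{-1}\widehat\Sigma_a\widehat D^{-1}.
$$

Let $T_1,\dots,T_5$ be the operators on the real Hilbert space $\mathcal H$ given in Lemma 1 below, and let $\xi\in\mathcal H$ be the unit vector specified there. Define an operator $\mathcal G$ on $\mathcal H^p$ by
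$$
(\mathcal Gb)_i=\sum_{a=1}^5\sum_{l=1}^p(\widehat\Gamma_a)_{il}\,T_ab_l .
$$
Ordinary $p\times p$ matrices also act on $\mathcal H^p$, through their scalar entries. To estimate column $j$ of $\Omega$, we seek a sparse approximate solution of
$$
\mathcal Gb=f,\qquad f=\sqrt N\,e_j\xi . \tag{1}
$$
If each $\widehat\Gamma_a$ is replaced by $\Gamma$, the identity $\sum_aT_a=I$ shows that the solution is $b_i=\sqrt N\omega_{ij}\xi$.

For a set $B$ containing $j$, the *oracle estimator* $\widehat b$ and its residual $g$ are defined by
$$
\widehat b_B=(\mathcal G_{BB})^{-1}f_B,\qquad \widehat b_{B^c}=0,\qquad g=f-\mathcal G\widehat b . \tag{2}
$$

To treat a set $\mathcal K$ of groups jointly, we stack their equations. Then $b_i=(b_{ki})_{k\in\mathcal K}$, $\|b_i\|^2=\sum_k\|b_{ki}\|^2$, and $\mathcal G$ acts as $\mathcal G_k$ on component $k$.

We also consider the *pooled version*, defined for every $n\ge2$. It has a single block with $N=(n-1)q$, and takes $\mathcal H=\mathbb R$ and $T_1=\xi=1$. In that case $\mathcal G$ is the usual sample correlation matrix.

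### 2.2 Parameter tuning

Let $\phi:[0,\infty)\to[0,1]$ be nondecreasing, equal to zero on $[0,1]$, and equal to one on $(\kappa,\infty)$ for some $\kappa\ge1$. The rule $z\mapsto\phi(\|z\|/\lambda)z$ covers hard thresholding and the thresholding rules of the SCAD and minimax concave penalties (Fan and Li, 2001; Zhang, 2010).

Choose a confidence parameter $\ell\ge\log(Kp)$, and put
$$
\eta=\frac1{c_0},\qquad \gamma=\frac1{4c_0^2},\qquad
\bar s=\Big\lfloor \frac{c_*\min_{k\in\mathcal K}N_k}{\ell}\Big\rfloor,\qquad
t_*=1+\Big\lceil\frac1\gamma\log\frac{\sum_{k\in\mathcal K}N_k}{\gamma^2}\Big\rceil .
$$
Here $c_*>0$ is a small constant depending only on $c_0$, fixed in Lemma B.3. The threshold $\lambda$ is specified in Section 4.

## 3 Computation

We first give the procedure, and then examine its two ingredients and its cost.

> **Algorithm 1.** For each node $j$, start from $b^{(0)}=0$. For $t=0,\dots,t_*-1$:
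>
> 1. Compute $z=b^{(t)}+\eta(f-\mathcal Gb^{(t)})$.
> 2. Set $v_i=\phi(\|z_i\|/\lambda)z_i$ for all $i$.
> 3. Let $J$ index the $\min(\bar s,p)$ largest values of $\|z_i\|$. Set $b_i^{(t+1)}=v_i$ for $i\in J$, and zero otherwise.
>
> Select $(i,j)$ if $b_i^{(t_*)}\ne0$, and put $\widehat\omega_{kij}=\langle\xi,b_{ki}^{(t_*)}\rangle/\sqrt{N_k}$.

### 3.1 Square-zero weights

On $\ell_2(\mathbb N)$, define isometries by $V_1e_i=e_{2i-1}$ and $V_2e_i=e_{2i}$.

**Lemma 1.** *Let $\mathcal H=\ell_2\oplus\ell_2$ and $\xi=(e_1,0)$. The operators*
$$
T_a=2\begin{pmatrix}I&-V_a^*\\ V_a&-V_aV_a^*\end{pmatrix}\quad(a=1,2),\qquad
T_3=3\begin{pmatrix}-I&I\\-I&I\end{pmatrix},
$$
$$
T_4=\begin{pmatrix}0&2V_1^*+2V_2^*-3I\\0&0\end{pmatrix},\qquad
T_5=\begin{pmatrix}0&0\\3I-2V_1-2V_2&0\end{pmatrix}
$$
*satisfy $\sum_aT_a=I$, $T_a^2=0$ and $\|T_a\|\le6$.*

No finite matrices have these properties, because a square-zero matrix has trace zero.

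### 3.2 Iterative thresholding

The next lemma is deterministic. It reduces graph recovery to properties of the oracle estimator.

**Lemma 2.** *Let $\lambda\ge1$ and $|B|\le\gamma^2\bar s/2$. Suppose that*
$$
\|(I-\eta\mathcal G)_{SS}\|\le1-3\gamma\quad\text{whenever }|S|\le3\bar s. \tag{3}
$$
*Then the oracle estimator (2) exists. Suppose also that*
$$
\min_{i\in B}\|\widehat b_i\|\ge\kappa\lambda/\gamma,\qquad \max_i\|g_i\|\le\gamma\lambda . \tag{4}
$$
*Then $\|b^{(t)}-\widehat b\|\le(1-\gamma)^t\|\widehat b\|$ for all $t$. Moreover, $b^{(t_*)}$ has support exactly $B$, and $\|b^{(t_*)}-\widehat b\|\le1$.*

### 3.3 Overall computational cost

After $t$ iterations, only the first $2^t$ coordinates of each copy of $\ell_2$ have been used. The algorithm therefore runs exactly in finite dimension. Once the block covariances are formed, it takes $O(Kp^32^{t_*})$ arithmetic operations. For fixed $c_0$, this is polynomial in $K$, $p$ and $\sum_kn_kq$.

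## 4 Asymptotics

We treat the two scenarios of Zhu and Li in turn, and then the limits of pooling. All bounds hold in finite samples. Throughout, $C_*$ is a sufficiently large constant depending only on $c_0$.

### 4.1 Sparsity thresholding only

Here Algorithm 1 is run separately for each group, with $\mathcal K=\{k\}$. Denote the selected set by $\widehat A_k$. To obtain a positive-definite estimate, let $\widetilde\Omega_k$ minimize $\|\Omega-(\widehat\omega_{kij})\|_\infty$ over symmetric $\Omega\succeq c_0^{-1}I$ whose off-diagonal support lies in $\widehat A_k$. This is a convex program.

**Theorem 1.** *Assume (A1) and $n_k\ge6$ for all $k$. Let $\lambda\ge C_*\sqrt\ell$, and suppose that*
$$
\min_{(i,j)\in A_k}|\omega_{kij}|\ge\frac{C_*\kappa\lambda}{\sqrt{n_kq}},\qquad k=1,\dots,K. \tag{5}
$$
*With probability at least $1-e^{-2\ell}$, the following hold for all $k$. For every node, the iterates converge geometrically to the oracle estimator on the true support. The selected set is $\widehat A_k=A_k$. The positive-definite matrix $\widetilde\Omega_k$ has the support and signs of $\Omega_k$, and*
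$$
\|\widetilde\Omega_k-\Omega_k\|_\infty\le C\sqrt{\ell/(n_kq)} .
$$

With $\ell=\log(Kp)$, fixed $\kappa$ and the smallest allowed $\lambda$, condition (5) reads
$$
\min_{(i,j)\in A_k}|\omega_{kij}|\gtrsim\sqrt{\frac{\log(Kp)}{n_kq}} . \tag{6}
$$
When the right side is small, this order is necessary even for independent time points. Indeed, a single edge with correlation $\rho$ in group $k$ has Kullback–Leibler divergence $-\frac12n_kq\log(1-\rho^2)$ from the empty graphs. There are $K\binom p2$ positions for that edge, so Fano's inequality applies, as in Wang et al. (2010).

Theorem 1 of Zhu and Li additionally assumes separability and their condition (A2), which requires $n_kq\gtrsim s^2\log(p\vee q)$. Both that condition and their signal bound deteriorate with their $\ell_\infty$ operator norms $c_1$ and $c_2$. None of these restrictions appears here. The only limit on the degree is the one implied by (A1) and (5), which permits degrees of order $n_kq/\log(Kp)$. Taking $\ell=\log\{K(p\vee q)\}$ gives at least their probability $1-6K/(p\vee q)^2$. Whenever that probability is positive, this choice has $\ell\le3\log(p\vee q)$.

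### 4.2 Group sparsity thresholding only

Now Algorithm 1 is run with $\mathcal K=\{1,\dots,K\}$. Let $\tilde s$ be the largest number of elements of $A^u$ in a column.

**(A2)** $\ \min_kn_kq\ge C_*\tilde s\ell$.

**Theorem 2.** *Assume (A1), (A2) and $n_k\ge6$ for all $k$. Let $\lambda\ge C_*\sqrt{K+\ell}$, and suppose that*
$$
\min_{(i,j)\in A^u}\Big(\sum_{k=1}^Kn_kq\,\omega_{kij}^2\Big)^{1/2}\ge C_*\kappa\lambda . \tag{7}
$$
*With probability at least $1-e^{-2\ell}$, the iterates converge geometrically to the oracle estimators on $A^u$, the selected set equals $A^u$, and*
$$
\max_{i,j}\sum_{k=1}^Kn_kq\,(\widehat\omega_{kij}-\omega_{kij})^2\le C(K+\ell).
$$

Assumption (A2) is linear in $\tilde s$, whereas Assumption (A3) of Zhu and Li is quadratic. For equal sample sizes, (7) requires $\sum_k\omega_{kij}^2\gtrsim(K+\log p)/(nq)$, compared with their $K\log(p\vee q)/(nq)$. For unequal sample sizes, their factor $n_{\max}/n_{\min}$ also disappears.

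The scale $K+\log p$ is familiar from group-sparse regression (Lounici et al., 2011). We do not claim that it is optimal when $K\gg\log p$. For independent vector data, Ren et al. (2016) obtain a smaller threshold in that regime by testing.

### 4.3 Limits of the pooled covariance

Let $K=1$, $n\ge2$ and $N=(n-1)q$. Define
$$
W=\sum_{i=1}^n(X_i-\bar X)(X_i-\bar X)^\top,\qquad \beta_s=\min\{s/N,\;N^{-1/3}\}.
$$
Let $\mathcal P(s,\beta)$ consist of the models satisfying (A1) in which each column of $\Omega$ has at most $s$ nonzero entries, all of magnitude at least $\beta$.

**Theorem 3.**

*(a) Let $\lambda\ge C_*(\sqrt\ell+\sqrt N\beta_s)$ and $\beta\ge C_*\kappa\lambda/\sqrt N$. On every model in $\mathcal P(s,\beta)$, the pooled version of Algorithm 1 recovers the graph with probability at least $1-e^{-2\ell}$.*

*(b) There are absolute constants $c',C'>0$ with the following property. Suppose $q\ge2$, $s\le p$ and $\min(c_0,s,N)\ge C'$. Then every estimator that depends on the data only through $W$ selects a wrong graph with probability at least $1/3$ on some model in $\mathcal P(s,c'\beta_s)$. If $n=2$, this holds for every estimator.*

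Together with the Fano bound, and for $\log p\le cN$, this shows that the recovery threshold for pooled estimators has order
$$
\sqrt{\frac{\log p}{nq}}+\min\Big\{\frac{s}{nq},\;(nq)^{-1/3}\Big\}. \tag{8}
$$
For example, take $p=nq$ and place no restriction on the degree. Every pooled estimator then needs a signal of order $(nq)^{-1/3}$, while Theorem 1 needs only $\sqrt{\log(nq)/(nq)}$. In particular, no sharper analysis of the penalized likelihood of Zhu and Li, with any fixed penalty, can give Theorem 1. The last assertion of (b) shows that Theorem 1 cannot be extended to all $n\ge2$.

## 5 Discussion

Without separability, the number of subjects matters apart from its contribution to $nq$. With two subjects the minimax threshold is (8), and with six or more it is (6). For $n=3,4,5$ our results place it between these two, and its exact order remains open.

The proofs of Theorems 1 and 2 do not require the five blocks to be identically distributed. Subjects may therefore have different space-time covariances, each satisfying (A1), provided they share $M_k$ and $\Sigma_k$. One then forms the blocks from differences of disjoint pairs of subjects, divided by $\sqrt2$, which requires $n_k\ge10$.

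Our results concern what is attainable in polynomial time. The constants are large, the exponent of the running time depends on $c_0$, and we have not studied numerical performance. Gaussianity is used in an essential way in Lemma B.2.

---

# Appendix

For a random scalar, vector or matrix $Z$, write $\|Z\|_{L_t}=(\mathbb E\|Z\|^t)^{1/t}$.

## A Proofs of Lemmas 1 and 2

**Proof of Lemma 1.** We have $V_a^*V_a=I$, $V_1^*V_2=0$ and $V_1V_1^*+V_2V_2^*=I$. Adding the five operators blockwise gives the identity. For $a=1,2$,
$$
T_a=2\begin{pmatrix}I\\V_a\end{pmatrix}\begin{pmatrix}I&-V_a^*\end{pmatrix},
\qquad
\begin{pmatrix}I&-V_a^*\end{pmatrix}\begin{pmatrix}I\\V_a\end{pmatrix}=0 .
$$
Hence $T_a^2=0$ and $\|T_a\|\le4$. The other three squares vanish by direct multiplication. Finally, $\|T_3\|=6$ and $\|T_4\|,\|T_5\|\le3+2\sqrt2<6$. □

**Proof of Lemma 2.** We bound the effect of each step of an iteration, and then identify the final support. By (3), $\mathcal G_{BB}$ is invertible, and
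$$
\|\widehat b\|\le\frac{\eta\|f\|}{3\gamma}\le\gamma^{-1}\Big(\sum_kN_k\Big)^{1/2}.
$$

Put $\Delta=b^{(t)}-\widehat b$, $u=(I-\eta\mathcal G)\Delta$ and $S=J\cup B\cup\mathrm{supp}(b^{(t)})$. Then $|S|\le3\bar s$, so
$$
z=\widehat b+\eta g+u,\qquad \|u_S\|\le(1-3\gamma)\|\Delta\|. \tag{S1}
$$

For the thresholding step, we claim that
$$
\|v_i-\widehat b_i\|\le\|u_i\|/(1-\gamma)\quad\text{for all }i. \tag{S2}
$$
If $i\notin B$ and $v_i\ne0$, then $\|z_i\|>\lambda$. Thus $\|u_i\|\ge\|z_i\|-\gamma\lambda\ge(1-\gamma)\|v_i\|$. If $i\in B$, then $g_i=0$, and (S2) is immediate when $v_i=z_i$. Otherwise $\|z_i\|\le\kappa\lambda$, so (4) gives $\|u_i\|\ge\kappa\lambda(1-\gamma)/\gamma$. Therefore $\|v_i-\widehat b_i\|\le\|u_i\|+\kappa\lambda\le\|u_i\|/(1-\gamma)$.

For the truncation step, write $b^{(t+1)}-\widehat b=(v-\widehat b)_{J\cup B}-v_{B\setminus J}$. If $B\setminus J$ is nonempty, then $|J|=\bar s$. Since $\|v_i\|$ is nondecreasing in $\|z_i\|$,
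$$
\|v_{B\setminus J}\|^2\le\frac{|B|}{\bar s-|B|}\|v_{J\setminus B}\|^2\le\gamma^2\|(v-\widehat b)_S\|^2 .
$$
Combining this with (S1) and (S2) gives
$$
\|b^{(t+1)}-\widehat b\|\le\frac{(1+\gamma)(1-3\gamma)}{1-\gamma}\|\Delta\|\le(1-\gamma)\|\Delta\| .
$$

The choice of $t_*$ now yields $\|b^{(t_*-1)}-\widehat b\|\le\gamma$. In the last iteration, every $i\in J\setminus B$ has $\|z_i\|\le\gamma\lambda+\gamma\le\lambda$ and is set to zero. Every $i\in B$ has $\|b_i^{(t_*)}\|\ge\kappa\lambda/\gamma-\gamma>0$. □

## B Technical lemmas

**Lemma B.1.** *Let $x$ be a centered Gaussian $d\times N$ matrix with $\|\mathrm{cov}(\mathrm{vec}\,x)\|\le1/N$, and let $E=xx^\top-\mathbb Exx^\top$. For $t\ge1$ and $\varepsilon=(d+t)/N$,*
$$
\mathbb P\{\|E\|>C(\sqrt\varepsilon+\varepsilon)\}\le e^{-t},\qquad \|E\|_{L_t}\le C(\sqrt\varepsilon+\varepsilon),
$$
*where $C$ is absolute.*

**Proof.** For a unit vector $u$, the Gaussian vector $x^\top u\in\mathbb R^N$ has covariance at most $I/N$. Hence $u^\top Eu$ is a sum of $N$ independent centered $\chi_1^2$ variables with weights in $[0,1/N]$. Bernstein's inequality gives
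$$
\mathbb P\{|u^\top Eu|>2\sqrt{t/N}+2t/N\}\le2e^{-t}.
$$
A union bound over a $1/4$-net of size at most $9^d$ proves the tail bound. Integrating it proves the moment bound. □

The next lemma is the main probabilistic step. Call a word $w=(w_1,\dots,w_r)$ *reduced* if adjacent letters are different.

**Lemma B.2.** *(Reduced products) Let $x_1,\dots,x_5$ be independent matrices as in Lemma B.1, with corresponding $E_1,\dots,E_5$. Let $Q$ be a deterministic $d\times d$ matrix with $\|Q\|\le1$, and put*
$$
P_w=E_{w_1}QE_{w_2}Q\cdots E_{w_r}Q .
$$
*For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following holds. If $w$ is reduced of length $r\ge1$, $t\ge2$ and $d+tr\le c_\epsilon N$, then for all unit vectors $u,v$,*
$$
\|u^\top P_wv\|_{L_t}\le C\epsilon^{r-1}\sqrt{t/N},
$$
*where $C$ is absolute.*

**Proof.** We first bound the fluctuations of such products. We then bound the effect of integrating out a pair of Gaussian factors. Finally, integration by parts gives a recursion for the means. All constants $C$ in this proof are absolute.

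Let $\delta\le\epsilon/2$ be a small number, to be chosen as a function of $\epsilon$. By Lemma B.1 and $\|x_a\|^2\le1+\|E_a\|$, we can choose $c_\epsilon$ so that
$$
d/N\le\delta^2,\qquad \|E_a\|_{L_{10tr}}\le\delta,\qquad \|x_a\|_{L_{10tr}}\le2 .
$$
Consider a product of the norms of $h\le r$ factors $E_a$ and at most eight factors $x_a$ or copies of them. By Hölder's inequality, it has $L_t$ norm at most $C\delta^h$.

*Step 1: fluctuations.* We use the following Gaussian inequality (Pisier, 1986). If $Z$ is a Gaussian vector with covariance at most $I/N$ and $F$ is a polynomial, then for $\nu\ge2$,
$$
\|F(Z)-\mathbb EF(Z)\|_{L_\nu}\le C\sqrt{\nu/N}\,\|\nabla F(Z)\|_{L_\nu}.
$$
Let $w'$ be a word of length $1\le h\le r$, and let $y'$ be an independent copy of $x_a$. Let $J$ be $P_{w'}$ or one of
$$
QP_{w'},\qquad QP_{w'}x_a,\qquad y'^\top QP_{w'},\qquad y'^\top QP_{w'}x_a . \tag{S3}
$$
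The differential of $J$ is a sum of at most $2h+2$ terms of the form $P'\dot xP''$ or $P'\dot x^\top P''$. In each term, $P'$ and $P''$ together contain at least $h-1$ factors $E$. For a deterministic matrix $A$, that term contributes at most $\|A\|_F\|P'\|\|P''\|$ to the norm of the gradient of $\langle A,J\rangle$. Hence, for $2\le\nu\le t$,
$$
\|\langle A,J-\mathbb EJ\rangle\|_{L_\nu}\le Ch\delta^{h-1}\sqrt{\nu/N}\,\|A\|_F . \tag{S4}
$$

*Step 2: integrating out a pair.* Let $y$ be a further independent copy of $x_a$. Consider a linear map
$$
\Phi(J)=\mathbb E_y\,[y^\circ Jy^\bullet],
$$
where each of $y^\circ,y^\bullet$ is $y$ or $y^\top$, as the dimensions require. Write $\Phi(J)_{\alpha\beta}=\langle A_{\alpha\beta},J\rangle$. The entries of the matrices $A_{\alpha\beta}$ are a rearrangement of the entries of $\mathrm{cov}(\mathrm{vec}\,y)$. Therefore
$$
\sum_{\alpha,\beta}\|A_{\alpha\beta}\|_F^2=\|\mathrm{cov}(\mathrm{vec}\,y)\|_F^2\le dN/N^2\le\delta^2 .
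$$
Apply (S4) with $\nu=2$ to each entry, and bound the operator norm by the Frobenius norm. This gives $\|\Phi(J-\mathbb EJ)\|_{L_2}\le Ch\delta^hN^{-1/2}$.

Let $\mu_h$ be the maximum of $\|\mathbb EP_{w'}\|$ over reduced words of length $h$. The last three matrices in (S3) have mean zero, since they are odd in $x_a$ or in $y'$. For the first, $\Phi(J)=\mathbb E_y[y^\top Jy]$. Since $\|\mathbb Ey^\top y\|\le d/N$, Cauchy–Schwarz gives $\|\Phi(\mathbb EJ)\|\le\delta^2\mu_h$. Thus, for reduced $w'$ and every $J$ in (S3),
$$
\|\Phi(J)\|_{L_2}\le\delta\mu_h+Ch\delta^hN^{-1/2}. \tag{S5}
$$

*Step 3: the means.* Independence gives $\mu_1=\mu_2=0$. For $r\ge3$, put $a=w_1$ and $F=QP_{(w_2,\dots,w_r)}$. Let $y,y'$ be independent copies of $x_a$. Write $\partial_y$ for differentiation with respect to $x_a$ in the direction $y$. Two Gaussian integrations by parts give
$$
\mathbb EP_w=\mathbb E\big[(x_ax_a^\top-\mathbb Ex_ax_a^\top)F\big]=\mathbb E\big[yy'^\top\partial_y\partial_{y'}F\big]. \tag{S6}
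$$

By the product rule, each term of $\partial_y\partial_{y'}F$ replaces two distinct occurrences of $x_a$ by $y$ and $y'$. Suppose the leftmost replaced occurrence lies in letter $h+2$ of $w$. Because $w_2\ne a$, we have $h\ge1$. The intervening word $w'=(w_2,\dots,w_{h+1})$ is therefore nonempty, reduced and undifferentiated. Put $m=r-h-2$. There are at most $8(m+1)$ terms with this value of $h$.

In such a term of (S6), integrate out the copy that occupies the leftmost replaced position. It occurs exactly twice, and the matrix between its two occurrences is one of those in (S3). The term becomes $\mathbb E[P'\Phi(J)P'']$. Here $P'$ is $y$ or $I$, while $P''$ contains at least $(m-1)_+$ intact factors $E$ and at most three other Gaussian factors. Cauchy–Schwarz and (S5) give
$$
\mu_r\le C\sum_{h=1}^{r-2}(m+1)\,\delta^{(m-1)_+}\big(\delta\mu_h+h\delta^hN^{-1/2}\big),\qquad m=r-h-2 .
$$
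The same recursion holds for all shorter lengths.

Suppose inductively that $\mu_h\le\epsilon^hN^{-1/2}$ for $h<r$. Since $\delta\le\epsilon/2$,
$$
h(\delta/\epsilon)^h\le\delta/\epsilon,\qquad \sum_{m\ge0}(m+1)\delta^{(m-1)_+}\epsilon^{-m}\le7/\epsilon .
$$
The recursion then yields $\mu_r\le C\delta\epsilon^{-4}\cdot\epsilon^rN^{-1/2}$. Taking $\delta$ to be a small absolute multiple of $\epsilon^4$ closes the induction.

Finally, apply (S4) with $J=P_w$, $A=uv^\top$ and $\nu=t$. Since $r\delta^{r-1}\le\epsilon^{r-1}$, adding the bound on $\mu_r$ proves the lemma. □

**Lemma B.3.** *(The oracle estimator) Fix a group satisfying (A1) and suppress $k$. If $c_*$ is sufficiently small and $c_*N\ge\ell$, there is an event $\mathcal F$, determined by this group's data, with the following properties.*

*(i) $\mathbb P(\mathcal F)\ge1-e^{-5\ell}$. On $\mathcal F$, the inequality in (3) holds whenever $|S|\le3c_*N/\ell$.*

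*(ii) Let $B$ be a deterministic set containing the support of $\Omega e_j$, with $|B|\le c_*N/\ell$. Define*
$$
\zeta_i=\big\|\widehat b_i-\sqrt N\omega_{ij}\xi\big\|+\|g_i\|\quad\text{on }\mathcal F,
$$
*and $\zeta_i=0$ off $\mathcal F$. With five blocks, for all $i$ and $t\ge2$,*
$$
\mathbb P(\zeta_i>C\sqrt t)\le Ce^{-t}. \tag{S7}
$$
*For the pooled version, the same bound holds with $\sqrt t$ replaced by $\sqrt t+|B|/\sqrt N$.*

**Proof.** We construct $\mathcal F$, expand the oracle estimator as a series, and bound the series by Lemma B.2. The procedure is invariant under positive rescaling of rows, so assume $D=I$. Put $E_a=\widehat\Sigma_a-\Gamma$, and define $(\mathcal Eb)_i=\sum_{a,l}(E_a)_{il}T_ab_l$. Since $\sum_aT_a=I$,
$$
\mathcal G=\widehat D^{-1}(\Gamma+\mathcal E)\widehat D^{-1}.
$$
The contrasts within a block are independent, so $\|\mathrm{cov}(\mathrm{vec}\,Y_a)\|\le c_0$. Lemmas B.1 and B.2 therefore apply to any fixed set of rows of $Y_a/\sqrt{c_0N}$.

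*Step 1: the event.* Let $\mathcal F$ be the event that $\|(E_a)_{SS}\|\le C\sqrt{c_*}$ for all $a$ and all $|S|\le3c_*N/\ell$. It suffices to consider sets of maximal size, of which there are at most $e^{3c_*N}$. Lemma B.1 with $t=10c_*N$ gives
$$
\mathbb P(\mathcal F^c)\le5e^{-7c_*N}\le e^{-5\ell}.
$$
On $\mathcal F$, both $\|\widehat D-I\|$ and $\|\mathcal E_{SS}\|$ are at most $C\sqrt{c_*}$. For small $c_*$, this implies $\|(\mathcal G-\Gamma)_{SS}\|\le\gamma$. Since $\|I-\eta\Gamma\|\le1-4\gamma$, assertion (i) follows.

*Step 2: the expansion.* Work on $\mathcal F$. Let $Q$ be $(\Gamma_{BB})^{-1}$ padded with zeros. Then $\|Q\|\le c_0$ and $Qe_j=\Omega e_j$. Let $\theta$ be the vector supported on $B$ for which $\varrho=e_j\xi-(\Gamma+\mathcal E)\theta$ vanishes on $B$. Then
$$
\widehat b=\sqrt N\,\widehat D_{jj}\widehat D\theta,\qquad g=\sqrt N\,\widehat D_{jj}\widehat D^{-1}\varrho, \tag{S8}
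$$
and
$$
\theta-\Omega e_j\xi=-Q\mathcal E\theta,\qquad \varrho=(\Gamma Q-I)\mathcal E\theta .
$$
Coordinate $i$ of either of the last two vectors has the form $u^\top\mathcal E\theta$. Here $u$ is deterministic, supported on $S=B\cup\{i\}$, and has norm at most $1+c_0^2$. The Neumann series for $\theta$ gives
$$
u^\top\mathcal E\theta=\sum_{r\ge1}(-1)^{r-1}\sum_{w}\big(u^\top E_{w_1}Q\cdots E_{w_r}Qe_j\big)\,T_{w_1}\cdots T_{w_r}\xi , \tag{S9}
$$
where $w$ runs over all words of length $r$. Only the $S\times S$ submatrices enter. For small $c_*$, the total contribution of length $r$ is bounded on $\mathcal F$ by
$$
C\big(30c_0\max_a\|(E_a)_{SS}\|\big)^r\le Ce^{-r}. \tag{S10}
$$

*Step 3: five blocks.* Because $T_a^2=0$, only reduced words contribute to (S9). Take $\epsilon=1/(60c_0^2)$. Suppose first that $2\le t\le cN$, and put $R=\lceil\log(N/t)\rceil$. If $c$ and $c_*$ are small, then $|S|+tR\le c_\epsilon N$.

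There are at most $5^r$ words of length $r$, and $\|T_{w_1}\cdots T_{w_r}\|\le6^r$. Rescaling the $E_a$ and $Q$ to fit Lemma B.2 costs a factor $c_0^{2r}$. Hence the polynomial formed by the terms $r\le R$ of (S9) has $L_t$ norm at most
$$
C\sum_{r\ge1}(30c_0^2)^r\epsilon^{r-1}\sqrt{t/N}\le C\sqrt{t/N}.
$$
By (S10), the terms $r>R$ contribute at most $Ct/N$ on $\mathcal F$. Markov's inequality gives
$$
\mathbb P\big(\mathcal F\cap\{\|u^\top\mathcal E\theta\|>C\sqrt{t/N}\}\big)\le e^{-t}.
$$
For $t>cN$, the same statement follows directly from (S10).

It remains to account for $\widehat D$ in (S8). For each $l$, $|\widehat D_{ll}-1|\le|(E_1)_{ll}|$, which is at most $1/2$ on $\mathcal F$. By Lemma B.1, the probability that $\mathcal F$ holds and this quantity exceeds $C\sqrt{t/N}$ is at most $e^{-t}$. Applying this for $l=i,j$, and using $|\omega_{ij}|\le c_0$, proves (S7).

*Step 4: the pooled version.* Let $t\le N$. By Lemma B.1, applied in the span of $u$ and $Qe_j$, the term $r=1$ of (S9) is at most $C\sqrt{t/N}$ except with probability $e^{-t}$. On $\mathcal F$, the other terms sum to at most $C\|(E_1)_{SS}\|^2$. This is at most $C(|B|+t)/N$ except with probability $e^{-t}$. The range $t>N$ and the factors $\widehat D$ are handled as in Step 3. □

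## C Proof of Theorem 1

We deduce a degree bound from (5), verify the conditions of Lemma 2, and then pass to the positive-definite estimate. The constants $C$ below do not depend on $C_*$.

*Step 1.* Fix $k,j$, and let $B$ be the support of $\Omega_ke_j$. Since $\sum_i\omega_{kij}^2\le c_0^2$, condition (5) gives
$$
1\le|B|\le\frac{c_0^2\,n_kq}{(C_*\kappa\lambda)^2}\le\frac{10c_0^2N_k}{C_*^4\,\ell}.
$$
For large $C_*$, it follows that $c_*N_k\ge\ell$ and $|B|\le\gamma^2\bar s/2$.

*Step 2.* Apply Lemma B.3 with $t$ a sufficiently large multiple of $\ell$, and take a union bound over $k,i,j$. Outside an event of probability at most $(K+Kp^2)e^{-5\ell}\le e^{-2\ell}$, condition (3) holds in every group, and every oracle estimator satisfies
$$
\big\|\widehat b_i-\sqrt{N_k}\,\omega_{kij}\xi\big\|+\|g_i\|\le C\sqrt\ell . \tag{S11}
$$
For large $C_*$, this gives $\|g_i\|\le\gamma\lambda$. For $i\in B$, it gives
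$$
\|\widehat b_i\|\ge C_*\kappa\lambda/\sqrt{10}-C\sqrt\ell\ge\kappa\lambda/\gamma .
$$
Lemma 2 proves geometric convergence and $\widehat A_k=A_k$.

*Step 3.* Lemma 2 and (S11) give $|\widehat\omega_{kij}-\omega_{kij}|\le(1+C\sqrt\ell)/\sqrt{N_k}$. The matrix $\Omega_k$ is feasible in the program defining $\widetilde\Omega_k$. By the triangle inequality, the projection at most doubles the maximum error. For large $C_*$, the resulting error is smaller than the bound in (5). Hence the support and signs are preserved. □

## D Proof of Theorem 2

The argument follows Section C, with the errors now summed over groups. Fix $j$ and put $B=\{i:(i,j)\in A^u\}$. By (A2), $|B|\le\gamma^2\bar s/2$, and Lemma B.3 applies to $B$ in every group.

For fixed $i$, let $\zeta_{ki}$ be the variable of that lemma for group $k$. These variables are independent over $k$. By (S7), $\mathbb E\exp(c\zeta_{ki}^2)\le2$ for some $c>0$. Therefore
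$$
\mathbb P\Big(c\sum_k\zeta_{ki}^2>K+5\ell\Big)\le2^Ke^{-K-5\ell}\le e^{-5\ell}.
$$
With probability at least $1-(K+p^2)e^{-5\ell}\ge1-e^{-2\ell}$, all the events $\mathcal F_k$ hold, and $\sum_k\zeta_{ki}^2\le C(K+\ell)$ for all $i,j$.

On this event, the stacked operator satisfies (3), because it is block diagonal over groups. For large $C_*$, we also have $\|g_i\|\le C\sqrt{K+\ell}\le\gamma\lambda$. For $i\in B$, condition (7) gives
$$
\|\widehat b_i\|\ge\Big(\sum_kN_k\omega_{kij}^2\Big)^{1/2}-C\sqrt{K+\ell}\ge\kappa\lambda/\gamma .
$$
Lemma 2 gives convergence and exact selection. It also gives
$$
\Big\{\sum_kN_k(\widehat\omega_{kij}-\omega_{kij})^2\Big\}^{1/2}\le1+C\sqrt{K+\ell}. \qquad\square
$$

## E Proof of Theorem 3

**Part (a).** Let $B$ be the support of a column of $\Omega$. Then $|B|\le\min(s,c_0^2/\beta^2)$. If $s>N^{2/3}$, the hypothesis gives $\beta\ge C_*^2N^{-1/3}$, and so $|B|\le N^{2/3}$. In either case, $|B|\le N\beta_s$. The pooled bound in Lemma B.3 gives (S11) with right side $C(\sqrt\ell+\sqrt N\beta_s)$. Steps 1 and 2 of Section C now apply with the stated $\lambda$.

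**Part (b).** We construct two priors that disagree about one edge. We then show that the resulting laws of $W$ are close in total variation. A last step treats arbitrary estimators when $n=2$. All constants here are absolute.

*Step 1: the priors.* Let $\epsilon>0$ be a small constant. Let $d$ be the largest power of two not exceeding $\min(s-2,\epsilon N^{2/3})$. Put
$$
h=(n-1)\lfloor q/2\rfloor\in[N/3,\;N/2],\qquad \tau=1-d/h .
$$
For large $C'$, we have $d\ge1024$, $\tau\ge1/2$ and $d/N\ge\epsilon\beta_s/4$.

Let $H$ be the symmetric Sylvester–Hadamard matrix of order $d$. Put $\Lambda=2I+H/\sqrt d$, whose eigenvalues are $1$ and $3$. Let $L$ be a $d\times2$ random matrix such that the entries of $\sqrt d\,L$ are i.i.d. with density proportional to $(x-1)^4(2-x)^4$ on $[1,2]$. Both priors use this distribution for $L$.

Given $L$, the data have mean zero and independent time points. Denote the first two nodes by $y\in\mathbb R^2$ and the next $d$ by $z\in\mathbb R^d$. There are $\lfloor q/2\rfloor$ time points of each of two types:
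$$
\begin{aligned}
&\text{type 1:}&& z\sim N(0,2\Lambda^{-1}),&& y=L^\top z+\sqrt{2\alpha}\,e\,v;\\
&\text{type 2:}&& z=0,&& y=\sqrt{2/\alpha}\,e\,v'.
\end{aligned}
$$
Here $e$ is an independent standard normal variable at each time point. If $q$ is odd, set $(y,z)=0$ at the remaining time point. All other nodes are independent standard normal at every time. With $v_\pm=(1,\pm1)^\top/\sqrt2$, the hypotheses are
$$
H_0:\ (\alpha,v,v')=(1,v_+,v_-),\qquad H_1:\ (\alpha,v,v')=(1/\tau,v_-,v_+).
$$

*Step 2: membership in the class.* Put $V=\alpha vv^\top+\alpha^{-1}v'v'^\top$. Up to a scalar in $[1,3/2]$, the $(y,z)$ block of $\Sigma^{-1}$ is
$$
\begin{pmatrix}V^{-1}&-V^{-1}L^\top\\-LV^{-1}&\Lambda+LV^{-1}L^\top\end{pmatrix}.
$$
Since $\|L\|\le\sqrt8$ and $\|V^{\pm1}\|\le2$, both $\Sigma$ and $\Sigma^{-1}$ have bounded norm. The covariance at each time point is at most $3\Sigma$. Thus (A1) holds once $c_0\ge C'$.

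Under $H_0$, $(V^{-1})_{12}=0$. Under $H_1$,
$$
(V^{-1})_{12}=(\tau^{-1}-\tau)/2\ge d/h.
$$
In both cases, $V^{-1}$ has nonnegative entries and diagonal entries at least one. Every entry of $LV^{-1}$ is therefore at least $d^{-1/2}$. Every off-diagonal entry of the lower right block has magnitude at least $d^{-1/2}-16/d\ge\frac12d^{-1/2}$.

Since $d^{-1/2}\ge d/N$, all nonzero entries of $\Omega$ have magnitude at least $cd/N$. Each column has at most $d+2\le s$ of them. Hence both priors are supported on $\mathcal P(s,c'\beta_s)$, and the edge $(1,2)$ is present exactly under $H_1$.

*Step 3: the law of $W$.* By rotational invariance of the other nodes, the conditional law of $W$ given its $(y,z)$ block is the same in all these models. That block is equivalent to the triple
$$
W_{zz},\qquad \widehat L=W_{zz}^{-1}W_{zy},\qquad R=W_{yy}-W_{yz}W_{zz}^{-1}W_{zy}.
$$
Under both hypotheses, $W_{zz}$ is Wishart with $h$ degrees of freedom and scale $2\Lambda^{-1}$, independently of $L$. Given $W_{zz}$ and $L$, the error $\widehat L-L$ is centered Gaussian with covariance $\Xi=2\alpha\,vv^\top\otimes W_{zz}^{-1}$.

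The regression uses only time points of type 1. Consequently $R$ is independent of $(W_{zz},\widehat L)$, and
$$
R=\begin{cases}
2\chi^2_{h-d}\,v_+v_+^\top+2\chi^2_h\,v_-v_-^\top&\text{under }H_0,\\[2pt]
2\tau\chi^2_h\,v_+v_+^\top+2\tau^{-1}\chi^2_{h-d}\,v_-v_-^\top&\text{under }H_1,
\end{cases}
$$
where the two chi-square variables are independent.

The variables $\chi^2_{h-d}$ and $\tau\chi^2_h$ have the same mean, and their variance ratio tends to one as $N\to\infty$. Standardized chi-square densities converge in $L_1$ to the normal density, by Stirling's formula and Scheffé's lemma. The two laws of $R$ are therefore within $1/10$ in total variation when $N\ge C'$.

Next let $\pi$ be the prior density of $L$ on $\mathbb R^{2d}$. Given $W_{zz}$, the density of $\widehat L$ is $\pi*N(0,\Xi)$. Differentiating $\pi*N(0,u\Xi)$ in $u\in[0,1]$, and using that convolution contracts $L_1$, gives
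$$
\|\pi*N(0,\Xi)-\pi\|_1\le\tfrac12\big\|\mathrm{tr}(\Xi\nabla^2\pi)\big\|_1 .
$$
The functions $\partial_i\partial_l\pi/\pi$, $i\le l$, are orthogonal in $L_2(\pi)$. This is because $\pi$ is a product, and the first two derivatives of each factor integrate to zero. Their $L_2(\pi)$ norms are finite by the fourth-order vanishing at the endpoints, and are at most $Cd$ by scaling. By Cauchy–Schwarz, the right side is at most $Cd\|\Xi\|_F$.

By Lemma B.1, $\|W_{zz}^{-1}\|\le C/N$ with probability at least $0.99$. On that event,
$$
d\|\Xi\|_F\le Cd^{3/2}/N\le C\epsilon^{3/2}
$$
under both hypotheses. For small $\epsilon$, the two laws of $(W_{zz},\widehat L)$ are thus within $1/10$ in total variation.

The two laws of $W$ are therefore within $1/5$. Any decision about the edge $(1,2)$ based on $W$ has average error at least $2/5$ under the two priors. This proves the first assertion.

*Step 4: two subjects.* Let $n=2$. Enlarge both priors by multiplying the data matrices on the right by a common Haar-distributed $q\times q$ orthogonal matrix. For each value of that matrix the model is Gaussian, with the same $\Sigma$ and the same covariance norm. It thus remains in $\mathcal P(s,c'\beta_s)$. Under either enlarged prior, the contrast $Y=(X_1-X_2)/\sqrt2$ has the same conditional law given $YY^\top=W$. The two laws of $Y$ are therefore within $1/5$.

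Finally, give the entries of the unknown mean independent $N(0,\sigma^2)$ priors. Given the covariance parameters, $\bar X$ is independent of $Y$. As $\sigma\to\infty$, the total variation distance between its law and $N(0,\sigma^2I)$ tends to zero, uniformly in those parameters. For large $\sigma$, the two laws of the complete data $(Y,\bar X)$ are within $1/3$. Every estimator then has average error at least $1/3$. □
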